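# Optimal Multivariate Masking with Re-identification Risk 1/k: An Exact Algorithm and Its Sampling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microaggregation limits the probability of re-identifying a record to $1/k$ by averaging disjoint groups of at least $k$ records. Minimizing its information loss is NP-hard. We study the minimum loss over *all* masking methods with the same bound on re-identification, when every record is published with the same probability $q$. For every fixed $k$, any number of attributes and every $q\le 1-O(1/\sqrt k)$, we attain this minimum exactly in expected polynomial time. Rates up to $1/3$ are allowed for every $k$. The loss, normalized by $q$, never exceeds that of optimal microaggregation and can be $k/2$ times smaller. The order $1/\sqrt k$ is best possible: for large $k$ and unbounded dimension, the problem is NP-hard if the withheld fraction is a small enough multiple of $1/\sqrt k$. If nothing is withheld and $4\mid k$, it is NP-hard to approximate within a constant independent of $k$. Finally, for large $k$, a variant publishes each record with probability $1-o(1)$ and keeps the risk at $(1+o(1))/k$ against coalitions of $k/\ln^2k$ internal intruders.

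**Keywords:** Statistical disclosure control, Microaggregation, Probabilistic $k$-anonymity, Graph factors, Discrepancy.

## 1 Introduction

Let $\mathbf X=(x_1,\dots,x_n)$ hold the key attributes of $n\ge k$ respondents, with $x_i\in\mathbb R^p$. Microaggregation splits these records into groups of size at least $k$ and publishes each group's centroid in place of its members. The information loss of a partition $P$ is its within-groups sum of squares $SSE(P)$.

Finding the best partition $P^{opt}$ is NP-hard [20]. Published approximation ratios are $O(k^3)$ [10] and $O(k^2)$ [16], and a constant if groups may be smaller than required by a constant factor [2]. For $k=2$, Domingo-Ferrer and Sebé [9] obtained ratio 2 from a minimum-weight graph factor. They also identified the underlying goal: fix an acceptable re-identification risk, then lose as little information as possible. That goal does not mention partitions, and we pursue it directly.

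A *masking* of $\mathbf X$ is a random pair $(Z,\sigma)$. The list of rows $Z=(z_1,\dots,z_N)$ is published, and the injection $\sigma:\{1,\dots,N\}\to\{1,\dots,n\}$ is secret. Row $j$ is *owned* by respondent $\sigma(j)$ and carries that respondent's confidential attributes. As usual, these are assumed not to help in linking. The intruder knows $\mathbf X$ and the masking method. The masking is *$k$-safe* if, almost surely,

$$\Pr[\sigma(j)=i\mid Z]\le 1/k\qquad\text{for all } i,j .$$

This is a form of probabilistic $k$-anonymity [23]. The masking has *rate* $q>0$ if every respondent owns a row with probability exactly $q$. In particular, outliers cannot be withheld preferentially. Its *loss* is

$$L=\frac1q\,\mathbb E\sum_{j=1}^N\delta(x_{\sigma(j)},z_j),$$

where $\delta(x,z)=\|x-z\|^2$ unless stated otherwise. Because of the factor $1/q$, deleting rows at random does not change the loss. Microaggregation, with a random order inside each group, is a $k$-safe masking of rate 1 and loss $SSE(P)$.

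Several authors have replaced partitions by bipartite graphs between records and rows [12, 24, 6, 8]. Wong, Mamoulis and Cheung [24] obtained the bound $1/k$ by choosing at random among $k$ disjoint perfect matchings, a device we reuse. These works offer heuristics, approximations or integer programs. Sampling has also been combined with anonymization to strengthen privacy [17]. We show that it changes the complexity of finding the optimum.

### 1.1 Contribution and plan of this paper

We prove the following, where $C_1,c_1,\varepsilon_0$ are positive absolute constants.

- For fixed $k$ and $q\le\max\{1/3,\ 1-\sqrt{2\ln k/k},\ 1-C_1/\sqrt k\}$, a $k$-safe masking of rate $q$ and minimum loss can be generated in expected polynomial time. Its loss is at most $SSE(P^{opt})$. The algorithm also handles categorical data (Theorem 1).
- For every large fixed $k$ and $q\ge1-c_1/\sqrt k$, computing the minimum loss is NP-hard (Theorem 2).
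- For every multiple $k$ of 4 and $q\ge 1-\varepsilon_0/k$, approximating it within $1+\varepsilon_0$ is NP-hard (Theorem 3).
- For large fixed $k$, almost the same loss and risk can be kept against the internal intruders considered in [9], even if $k/\ln^2k$ of them collude, while withholding a vanishing fraction of records (Theorem 4).

The dimension is part of the input in both hardness results. Our guarantees concern re-identification. The optimal masking uses overlapping groups, so its output need not contain $k$ identical copies of each row, and it does not solve the partition problem.

Section 2 collects known tools. Section 3 describes the algorithm and Section 4 proves it optimal. Section 5 contains the hardness results. Section 6 treats internal intruders, and Section 7 concludes.

## 2 Background: bipartite factors, discrepancy and resampling

We rely on the following results.

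- **Factors** [22]. The edges of a bipartite graph of maximum degree $k$ can be properly $k$-colored in polynomial time. The matrices with entries in $[0,1]$ whose row and column sums obey given integer bounds form a polytope with 0/1 vertices.
- **Discrepancy** (Guo, Fang and Lu [13]). There is an absolute constant $K$ such that, for any family of $k$-sets, polynomially many arithmetic operations suffice to give the sets signs $\pm1$ whose sum at each element has absolute value at most $K\sqrt k$. One can take $K=38$ [1].
- **Resampling** (Moser and Tardos [19]). Consider bad events determined by independent variables. Suppose each has probability at most $x(1-x)^d$, where $0<x<1$, and shares variables with at most $d$ others. Resample the variables of an occurring bad event until none occurs. Then each event is resampled at most $x/(1-x)$ times in expectation.

Put $\Delta=\lceil1+K\sqrt k\rceil$ and $C_1=K+2$, so that $\Delta\le C_1\sqrt k$. Rates are rational. Where the discrepancy algorithm is used, time counts unit-cost real arithmetic operations.

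## 3 An exact algorithm for $k$-safe masking

For a set $S$ of $k$ records, let

$$w(S)=\min_z\sum_{i\in S}\delta(x_i,z),$$

and let $c(S)$ be a minimizer. For squared distances, $c(S)$ is the centroid and $w(S)=SSE(S)$.

A *packing* is a multiset of $k$-sets of records, called its *members*, in which every record has degree at most $k$. The degree of a record is the number of members containing it. Define

$$g(k,b)=\int_0^\infty\Pr[\mathrm{Poisson}(\lambda)<b]^k\,d\lambda,\qquad q_k=\frac{g(k,k)}k .$$

For example, $q_3=409/729>0.56$.

**Algorithm 1 ($k$-Mask)**

1. *Find an optimal solution $y$ of the linear program*
$$\Lambda=\min\Big\{\sum_{|S|=k}w(S)y_S:\ y\ge0,\ \sum_{S\ni i}y_S=1\text{ for all }i\Big\}.\tag1$$
2. *Draw a packing in which each $S$ has expected multiplicity $qky_S$. Use Lemma 2 if $q\le q_k$, and Lemma 3 otherwise.*
3. *Properly $k$-color the edges of the incidence graph between records and members. Secretly choose one color uniformly at random.*
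4. *For each member $S$, publish a row $c(S)$, owned by the record joined to $S$ in that color.*

Program (1) is a set-partitioning relaxation of the kind used for lower bounds on microaggregation [4]. Realizing a scaled fractional solution as a distribution over integral ones follows Carr and Vempala [3].

## 4 The optimality of the algorithm

We first show that maskings and random packings are equivalent. Two rounding lemmas follow, and then the theorem.

**Lemma 1.** *(a) Steps 3 and 4 turn any random packing with all expected degrees equal to $qk$ into a $k$-safe masking of rate $q$ and loss $\frac1{qk}\mathbb E\sum_S w(S)$, the sum being over members.*

*(b) For every $k$-safe masking of rate $q$ and loss $L$, there is a random packing with all expected degrees equal to $qk$ and $\mathbb E\sum_Sw(S)\le qkL$.*

**Proof:** (a) A member has degree exactly $k$ in the incidence graph, so it sees each color once. A record sees each color at most once. Thus $\sigma$ is an injection and, given the packing, the owner of each row is uniform on its member. Safety follows because the packing determines $Z$. A record of degree $d$ is published with probability $d/k$, and a member $S$ contributes expected error $w(S)/k$.

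(b) Given $Z$, consider the matrix with entries $k\Pr[\sigma(j)=i\mid Z]$. They lie in $[0,1]$, sum to $k$ over $i$, and sum to at most $k$ over $j$. By Section 2, this matrix is the mean of a random 0/1 matrix with the same properties. The column supports $S_j$ of that matrix form a packing, and $w(S_j)\le\sum_{i\in S_j}\delta(x_i,z_j)$. Now take expectations. □

There are finitely many packings, so the minimum loss at each rate is attained.

**Lemma 2.** *Fix $k$ and an integer $b\ge1$. Let $y$ be a rational feasible solution of (1), and let $0<a\le g(k,b)$ be rational. In expected polynomial time one can draw a multiset of $k$-sets with maximum degree at most $b$ in which each $S$ has expected multiplicity $ay_S$. Moreover,*

$$g(k,b)\ge b-\sqrt{2b\ln k}\qquad\text{and}\qquad q_k\ge1/3 .$$

**Proof:** Let copies of each $S$ arrive in independent Poisson processes of rate $y_S$. Every record sees the sets containing it arrive at total rate 1. Accept a copy of $S$ if it is among the first $b$ arrivals seen by each of its records. All degrees are then at most $b$. The expected number of accepted copies is $g_Sy_S$, where

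$$g_S=\int_0^\infty\Pr[\text{each }i\in S\text{ sees fewer than }b\text{ arrivals by time }\lambda]\,d\lambda .$$

The $k$ events in the integrand are decreasing in the independent Poisson counts. Harris's correlation inequality gives $g_S\ge g(k,b)\ge a$. Retaining each accepted copy with probability $a/g_S$ yields the required expectation.

Only the order of arrivals matters. It is an independent sequence of sets with probabilities $ky_S/n$, which can be stopped once every record has appeared $b$ times. To compute $g_S$, classify the arriving sets by their intersection with $S$. There are at most $2^k$ classes, and the integrand is $e^{-r\lambda}$ times a polynomial of bounded degree, with $r$ and the coefficients rational. So $g_S$ is a rational number computable in polynomial time.

Finally, $g(k,b)$ is the expected minimum of $k$ independent Gamma variables $G$ of shape $b$, each with mean and variance $b$. For $\theta\ge0$,

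$$\mathbb E e^{\theta(b-G)}=e^{\theta b}(1+\theta)^{-b}\le e^{b\theta^2/2}.$$

Hence $b-g(k,b)\le(\ln k)/\theta+b\theta/2$ for $\theta>0$, and optimizing $\theta$ gives the first bound. It implies $q_k\ge1/3$ for $k\ge11$. The expected minimum of $k$ independent copies of a variable is at most $(k-1)/\sqrt{2k-1}$ standard deviations below the mean [14]. For $k\le 11$ this gives $q_k\ge1-10/\sqrt{231}>1/3$. □

**Lemma 3.** *Let $f\ge0$ be a rational vector indexed by $k$-sets. In time polynomial in its description one can draw an integer vector $m\ge0$ with $\mathbb Em=f$ and $|\sum_{S\ni i}(m_S-f_S)|\le\Delta$ for all $i$.*

**Proof:** We use the digit-by-digit rounding of [18], with random signs. Choose $h$ so that $2^h$ is at least the support size of $f$. Round each coordinate without bias to an adjacent multiple of $2^{-h}$. This changes each degree by at most 1.

For $l=h,\dots,1$, apply the discrepancy algorithm to the sets whose current values are odd multiples of $2^{-l}$. Multiply all their signs by one fair random sign, and add $2^{-l}$ times the result. This step is unbiased, preserves nonnegativity and makes all values multiples of $2^{-l+1}$. It changes each degree by at most $2^{-l}K\sqrt k$. □

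**Theorem 1 (Exact optimality).** *Fix $k\ge2$ and let $0<q\le\max\{q_k,\,1-C_1/\sqrt k\}$. Let $\delta\ge 0$ be any error function for which $w(S)$ and $c(S)$ are computable in polynomial time. Then $k$-Mask runs in expected polynomial time and generates a $k$-safe masking of rate $q$ and loss $\Lambda$. No $k$-safe masking, of any rate, has smaller loss. In particular, $\Lambda\le SSE(P^{opt})$ for squared distances.*

**Proof:** Program (1) has $\binom nk$ variables. If $q\le q_k$, apply Lemma 2 with $b=k$ and $a=qk$. Otherwise apply Lemma 3 to $f=qky$, which gives degrees at most $qk+\Delta\le k$. In both cases Lemma 1(a) gives rate $q$ and loss $\Lambda$.

Conversely, take a $k$-safe masking of rate $q'$ and loss $L$. Divide the expected multiplicities in the packing of Lemma 1(b) by $q'k$. The result is feasible for (1) and has value at most $L$. □

The theorem covers nominal attributes with modes and ordinal attributes with medians. The optimal value $\Lambda$ is computed in ordinary polynomial time, without the discrepancy algorithm.

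The gain over microaggregation can be large. Take $k-1$ records at 0 and $k$ records at 1. The only admissible partition has $SSE=k(k-1)/(2k-1)$. In (1), give weight $1/k$ to each $k$-set containing all the zeros, and weight $1-1/k$ to the set of ones. Then $\Lambda\le(k-1)/k$, which is smaller by a factor exceeding $k/2$.

**Corollary 1.** *For squared distances, let $k$ be part of the input and $0<q\le1-C_1/\sqrt k$. For every fixed integer $h\ge1$, a $k$-safe masking of rate $q$ and loss at most $(1+1/h)\Lambda$ can be generated in expected polynomial time.*

**Proof:** If $z$ is the mean of $h$ independent uniform draws from $S$, then $\mathbb E\sum_{i\in S}\|x_i-z\|^2=(1+1/h)w(S)$, as in [15]. Let $z$ range over the means of all $h$-tuples of records. Minimize $\sum_{i,z} f_{iz}\|x_i-z\|^2$ subject to

$$\sum_zf_{iz}=1,\qquad\sum_if_{iz}=ku_z,\qquad0\le f_{iz}\le u_z .$$

The optimum is at most $(1+1/h)\Lambda$. For $u_z>0$, decompose $(f_{iz}/u_z)_i$ into a convex combination of at most $n$ indicators of $k$-sets. Weighting these by $u_z$ gives a feasible solution of (1) with polynomial support and no larger cost. Apply Lemmas 3 and 1(a). □

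There is also an additive guarantee when nothing is withheld. Let $SST$ be the total sum of squares of $\mathbf X$.

**Corollary 2.** *For squared distances, fixed $k$ and $n\ge3k$, a $k$-safe masking of rate 1 and loss at most $\Lambda+(2C_1/\sqrt k)SST$ can be generated in expected polynomial time.*

**Proof:** If $2\Delta\ge k$, microaggregate with a single group. Otherwise put $q=1-2\Delta/k$ and apply Lemma 3 to $qky$. Record $i$ gets degree $k-r_i$, where $\Delta\le r_i\le3\Delta$ and $\mathbb Er_i=2\Delta$. The integer $N'=\sum_i r_i/k$ is at least $3\Delta$.

List each record $i$ consecutively $r_i$ times, and deal the list cyclically into $N'$ new members. Each receives $k$ distinct records, and all degrees become $k$. Measuring from the dataset centroid shows that the new members have expected total weight at most $2\Delta\cdot SST$. Apply Lemma 1(a). □

Thus the index $L_{SSE}=100\cdot L/SST$ used in [9] can be brought within $O(1/\sqrt k)$ of its optimum, in any dimension.

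## 5 The hardness bounds

This section uses squared distances, for which

$$w(S)=\frac1k\sum_{\{i,i'\}\subseteq S}\|x_i-x_{i'}\|^2.\tag2$$

A graph of maximum degree at most $A$ has an *$A$-embedding* by binary vectors: adjacent vertices are at squared distance $2A-2$, and other pairs at $2A$. To obtain it, take edge-incidence vectors and pad each with private coordinates until it has $A$ ones.

The *deficit* of a packing is $\sum_i(k-\deg i)$. In Lemma 1(b), its expectation is $(1-q)kn$.

Given numbers on the triangles of a graph, the *load* of a vertex is their sum over the triangles containing it.

**Lemma 4.** *For some $\gamma>0$, the following cases are NP-hard to distinguish for a bounded-degree tripartite graph $H$ with $M$ vertices per class.*

- *Yes: the vertices can be partitioned into triangles.*
- *No: under every assignment of nonnegative integers to the triangles, at least $3\gamma M$ vertices have load different from 1.*

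**Proof:** Petrank [21] showed that, in 3-dimensional matching with a bounded number of triples per element, it is NP-hard to distinguish instances with a perfect matching from those in which every matching misses a constant fraction of the elements.

We apply the textbook reduction to triangles. For each triple $(u_1,u_2,u_3)$, add vertices $a_l,a'_l,b_l$ for $l=1,2,3$, and the triangles $u_la_la'_l$, $b_la_la'_l$ and $b_1b_2b_3$. Put $b_l$ in class $l$ and $a_l,a_l'$ in the other two classes. No further triangles arise. A perfect matching gives a partition into triangles.

Now take any nonnegative integer assignment. If the nine new vertices of a gadget have load 1, the three triangles $u_la_la'_l$ have the same value as $b_1b_2b_3$, namely 0 or 1. The triples for which this value is 1 and all twelve vertices have load 1 form a matching. It covers an element unless that element, or a vertex in one of its gadgets, has load different from 1. Each such vertex accounts for boundedly many uncovered elements. □

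The next lemma turns a constant fraction of wrong loads into an imbalance of order $\sqrt k$. It is related to the reconstruction argument of Dinur and Nissim [7]. Charikar, Newman and Nikolov [5] used a similar amplification for discrepancy minimization.

For $u\in\mathbb Z^{2k}$ and $I\subseteq[2k]=\{1,\dots,2k\}$, write $u(I)=\sum_{a\in I}u_a$ and $\bar I=[2k]\setminus I$.

**Lemma 5.** *There is $\beta\in(0,1)$ such that, for all large $k$, there are $r=\lfloor k/3\rfloor$ sets $I_1,\dots,I_r\subset[2k]$ of size $k$ with the following property. If $u\in\mathbb Z_{\ge0}^{2k}$ has sum in $[k,2k]$ and at least $\gamma k/2$ zero entries, then $|u(I_s)-u(\bar I_s)|>\beta\sqrt k$ for some $s$.*

**Proof:** Choose the sets independently and uniformly. Consider one random set $I$ and a fixed $u$. Form disjoint pairs of coordinates, each with one positive and one zero entry. A pair is *split* if $I$ contains exactly one of its coordinates, which has probability $k/(2k-1)>1/2$.

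Condition on the set $J$ of split pairs and on $I$ outside them. Then $u(I)-u(\bar I)$ is a constant plus

$$Y=\sum_{a\in J}\epsilon_au_a,$$

where the $\epsilon_a$ are independent fair signs and $u_a$ is the positive entry of pair $a$. Fix $0<\theta\le\min\{\gamma/2,1/2\}$ so small that $(2e/\theta)^{2\theta}(71/72)^{1/3}<1$.

i) Suppose $u$ has at most $\theta k$ positive entries. Pair all of them. The split pairs carry at least half the sum of $u$ in expectation, hence at least a quarter with probability at least $1/3$. In that case $V=\sum_{a\in J}u_a^2\ge k/4$. Since $\mathbb EY^4\le3V^2$, the Paley–Zygmund inequality gives $\Pr[Y^2\ge V/2]\ge1/12$. By the symmetry of $Y$,

$$\Pr\big[|u(I)-u(\bar I)|\ge\sqrt{k/8}\big]\ge1/72 .$$

There are at most $\sum_{j\le\theta k}\binom{2k}j^2\le(2e/\theta)^{2\theta k}$ such vectors. For $\beta<1/\sqrt8$, the probability that one of them fails for all $r$ sets tends to 0.

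ii) Otherwise form $j=\lfloor\theta k\rfloor$ pairs. Any two splitting indicators have covariance $O(k^{-2})$, so Chebyshev's inequality gives $|J|\ge j/4$ with probability $1-o(1)$. By the Erdős–Littlewood–Offord bound [11], each value of $Y$ has probability at most $|J|^{-1/2}$. All its values have the same parity. Therefore

$$\Pr\big[|u(I)-u(\bar I)|\le\beta\sqrt k\big]\le2\beta/\sqrt\theta+o(1),$$

which is below $16^{-4}$ for a small constant $\beta$ and large $k$. There are at most $\binom{4k}{2k}\le16^k$ vectors, and $16^{k-4r}\to0$. □

**Theorem 2 (Hardness above the threshold).** *There are constants $c_1>0$ and $k_0$ such that, for each fixed $k\ge k_0$ and $q\in[1-c_1/\sqrt k,1]$, computing the minimum loss of a $k$-safe masking of rate $q$ is NP-hard for binary data of unbounded dimension.*

**Proof:** Take $H$ from Lemma 4. Write $k=r_1+r_2+r_3$ with $r_l\in\{r,r+1\}$. Fix the sets of Lemma 5 and an arbitrary further $k$-set $I_{r+1}$.

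*Construction.* A *cell* is a pair $(v,\lambda)$ with $v\in V(H)$ and $\lambda\in[2k]^3$. For $v$ in class $l$, a *line* consists of the $2k$ cells obtained by varying $\lambda_l$ alone. For each such line create $2r_l$ records $(s,+)$ and $(s,-)$, where $s\le r_l$. Record $(s,+)$ *watches* the $k$ cells of its line with $\lambda_l\in I_s$, and $(s,-)$ watches the other $k$. There are $n=8k^3M$ records and $3n/(2k)$ lines.

Join two records if they lie on the same line and have different $s$. Also join them if they watch cells $(v,\lambda)$ and $(v',\lambda)$ with $vv'\in E(H)$. The dataset is an $A$-embedding of this graph. By (2), $w(S)\ge w_0=(k-1)(A-1)$, with equality exactly for cliques.

For a triangle $\tau$ of $H$, the records watching the three cells $(v,\lambda)$ with $v\in\tau$ form a $k$-clique $S(\tau,\lambda)$. There are no other $k$-cliques. Indeed, a clique meets at most one line of class $l$, in at most $r_l$ records. A $k$-clique therefore takes exactly $r_l$ records from one line of each class. The three underlying vertices form a triangle $\tau$. In $[2k]^3$, the three lines are parallel to different axes and meet pairwise, so they share one point $\lambda$, their only intersection. Adjacency forces every record of the clique to watch its cell at $\lambda$.

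*Yes case.* Take $S(\tau,\lambda)$ once for every $\lambda$ and every $\tau$ in the partition. All degrees equal $k$. Retain each member with probability $q$. Lemma 1(a) gives loss $nw_0/k$.

*No case.* Consider any packing of cliques. For each $\lambda$, the multiplicities of the $S(\tau,\lambda)$ define loads on the cells $(v,\lambda)$. At least a fraction $\gamma$ of all cells have load different from 1. Hence at least a fraction $\gamma/2$ of the lines contain $\gamma k$ or more such cells.

Let $u$ be the load vector of one of these lines. Its records have degrees $u(I_s)$ and $u(\bar I_s)$, all at most $k$. So $u$ has sum at most $2k$, and its zeros are at least as numerous as its entries exceeding 1. It therefore has at least $\gamma k/2$ zeros.

Each pair $(s,\pm)$ contributes the same deficit $2k-u([2k])$. This exceeds $\beta\sqrt k$: the claim is immediate if $u([2k])<k$, and otherwise follows from Lemma 5 and

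$$(k-u(I_s))+(k-u(\bar I_s))\ge|u(I_s)-u(\bar I_s)| .$$

Since $r\ge k/4$, the total deficit exceeds

$$\frac\gamma2\cdot\frac{3n}{2k}\cdot\frac k4\cdot\beta\sqrt k=c_1n\sqrt k,\qquad c_1=\frac{3\gamma\beta}{16}.$$

If a masking had loss at most $nw_0/k$, the packing of Lemma 1(b), which has $qn$ members on average, would almost surely consist of cliques. Yet its expected deficit is $(1-q)kn\le c_1n\sqrt k$. Thus the minimum loss exceeds $nw_0/k$. □

The next reduction exploits the fact that the number of rows near a cluster of identical records is an integer.

**Theorem 3 (Inapproximability near full release).** *There is an absolute constant $\varepsilon_0>0$ such that, for each fixed multiple $k$ of 4 and $q\in[1-\varepsilon_0/k,1]$, approximating the minimum loss of a $k$-safe masking of rate $q$ within $1+\varepsilon_0$ is NP-hard in unbounded dimension.*

**Proof:** Take $H$ from Lemma 4; we may assume it has a triangle. For each triangle $\tau$, add a vertex $\tau$ adjacent to its three vertices. The new graph has bounded degree and exactly one 4-clique for each $\tau$. Let $u\mapsto\hat u$ be an $A$-embedding, with $A\ge60$ an absolute constant. Put $\rho=3(A-1)/4$ and fix an integer $R$ with $R^2\ge2A+1$.

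*Construction.* There are three kinds of records, each with a price $\alpha$:

- For each $u\in V(H)$, there are $k/4$ *base records* at $\hat u$, of price $\rho$.
- For each triangle $\tau$, there are $k/4$ *items*. Item $v$ lies at $\hat\tau+Re_v$ and has price $\rho+R^2(1-1/k)$.
- Each item $v$ of $\tau$ has a *shelter* of $k$ records at $\hat\tau+2Re_v+f_v$, of price 0.

Here $e_v$ is a unit vector and $\|f_v\|^2=\rho k/(k-1)$. Each of these vectors uses its own new coordinates. Four coordinates suffice to make $f_v$ rational. The total price is $L_0=O(kM)$, and $n=O(k^2M)$, with absolute implied constants.

Define the *excess* of a $k$-set by $\operatorname{ex}(S)=w(S)-\sum_{i\in S}\alpha_i$. Suppose $S$ contains $a_v$ records of shelter $v$ and $b_v\in\{0,1\}$ copies of item $v$, and put $a=\sum_v a_v$. Let $w_1(S)$ be its sum of squares in the coordinates of the embedding. Summing over coordinates gives

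$$\operatorname{ex}(S)=w_1(S)-\rho(k-a)+\sum_v\left(\frac{4R^2a_v(k-a_v-b_v)}k+\frac{\rho a_v(k-a_v)}{k-1}\right).\tag3$$

Let $S_\tau$ consist of the items of $\tau$ and the base records of its three vertices. By (2), $w_1(S_\tau)=\rho k$, so its excess is 0. Every $k$-subset of the union of a shelter and its item also has excess 0. We next bound the excess of an arbitrary $k$-set.

i) Say that $S$ has *type $v$* if $a_v>k/2$. Let $o=k-a_v-b_v$ count its records outside item $v$ and its shelter. Then (3) gives

$$\operatorname{ex}(S)\ge2R^2o-\rho\frac{(k-a_v)(k-1-a_v)}{k-1}\ge(2R^2-\rho)\,o\ge o.\tag4$$

ii) Otherwise call $S$ *ordinary*. The sum in (3) is at least $R^2a$. Replace the $a$ shelter records by unused non-shelter records to get $S'$. By (2), this changes $w_1$ by at most $2Aa$, so $\operatorname{ex}(S)\ge a+w_1(S')-\rho k$.

Let $\pi_u\le1/4$ be the fraction of $S'$ attached to vertex $u$ of the enlarged graph. Let $Q$ consist of four vertices with largest $\pi_u$. Write $e(Q)$ for its number of edges and $\theta$ for the total fraction outside it. Outside $Q$ we have $\pi_u\le1/5$. Therefore

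$$\frac{w_1(S')}k-\rho=A\sum_u\pi_u\Big(\frac14-\pi_u\Big)+\frac34-2\sum_{\text{edges }uu'}\pi_u\pi_{u'}\ge\frac{A\theta}{20}+\frac{6-e(Q)}8-2\theta .$$

If $Q$ is the 4-clique of $\tau$, then $|S\setminus S_\tau|\le a+\theta k\le\operatorname{ex}(S)$. If $Q$ is not a clique, then $\operatorname{ex}(S)\ge a+k/8$. In either case, for some $\tau$,

$$a\le\operatorname{ex}(S)\qquad\text{and}\qquad|S\,\triangle\,S_\tau|\le16\operatorname{ex}(S).\tag5$$

*Yes case.* For each $\tau$ in the partition, take $k$ copies of $S_\tau$ and of each shelter of its items. For every other item, take all $k$-subsets of the union of that item and its shelter. All degrees are $k$ and all excesses vanish. Retaining each member with probability $q$ gives loss $L_0$.

*No case.* Suppose a masking has loss at most $(1+\varepsilon_0)L_0$. The packing of Lemma 1(b) has expected total excess at most $\varepsilon_0kL_0$ and expected deficit at most $\varepsilon_0n$. Fix a packing in which these two quantities sum to $W=O(\varepsilon_0k^2M)$.

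Call an occurrence of a record in a member *stray* if it is counted by $o$ in (4) or by $a$ in (5). The number of strays plus the deficit is at most $W$.

Let $s_v$ count the members of type $v$ that contain item $v$. The total size of the members of type $v$ is a multiple of $k$. It equals $k^2+s_v$, plus the strays in those members, minus the deficit and the stray occurrences of shelter $v$. Hence

$$\sum_v\operatorname{dist}(s_v,k\mathbb Z)\le2W .$$

Let $d_i$ count the ordinary members containing $i$. Apart from its deficit and strays, a base record has $d_i=k$ and an item has $d_v=k-s_v$. Thus

$$\sum_{i\text{ base}}|d_i-k|\le W,\qquad\sum_{v\text{ item}}\operatorname{dist}(d_v,k\mathbb Z)\le3W .$$

Replace each ordinary member by its $S_\tau$ from (5), and let $m_\tau$ be the resulting multiplicities. The $d_i$ change by at most $16W$ in total, so

$$\frac k4\sum_{u\in V(H)}\Big|\sum_{\tau\ni u}m_\tau-k\Big|\le17W,\qquad\frac k4\sum_\tau\operatorname{dist}(m_\tau,k\mathbb Z)\le19W .$$

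Round each $m_\tau/k$ to a nearest integer. At most $4(17+3\cdot19)W/k^2=O(\varepsilon_0M)$ vertices then have load different from 1. For small $\varepsilon_0$ this contradicts the No case of Lemma 4. □

## 6 Protection against internal intruders

An internal intruder is one who has supplied records to the dataset [9]. Such an intruder may recognize its own rows, which in $k$-Mask can reveal the secret color. The *view* of a set $T$ of records specifies, for each of them, which row it owns or that it was withheld.

Fix a rational $\varepsilon\in(0,1)$ and put

$$\eta=\varepsilon/4,\qquad D=\lceil8\eta^{-2}\ln k\rceil,\qquad\mu=k/D,\qquad m=\lfloor(1-2\eta)\mu\rfloor .$$

**Algorithm 2 ($k$-Mask-Internal)**

1. *Solve (1), and draw a multiset by Lemma 2 with $b=D-1$ and $a=(1-\eta)D$.*
2. *Give each record $D$ options: one for each member containing it, the rest being idle. Each record secretly chooses an option, uniformly and independently.*
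3. *Call a member short if fewer than $(1-\eta)\mu$ records choose it. While some member is short, resample the choices of its $k$ records.*
4. *For each member $S$, publish $m$ rows $c(S)$. Their owners are a uniform ordered sample, without replacement, from the records that chose that member.*

Step 1 is valid because $1+\sqrt{2D\ln k}\le\eta D$. Every record has an idle option.

**Theorem 4 (Internal intruders).** *Let $\delta$ be as in Theorem 1. For every fixed $k\ge k_0(\varepsilon)$, Algorithm 2 runs in expected polynomial time, publishes each record with probability at least $1-\varepsilon$, and has expected total error at most $\Lambda$. For every $T$ with $|T|\le k/\ln^2k$, every $i\notin T$, every row $j$, and every possible release and view,*

$$\Pr[\sigma(j)=i\mid Z,\text{ view of }T]\le(1+\varepsilon)/k .$$

**Proof:** Condition on the multiset, which determines $Z$. Asymptotic notation refers to $k\to\infty$ with $\varepsilon$ fixed, uniformly in everything else.

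By Chernoff's bound, a member is initially short with probability at most $\pi=e^{-\eta^2\mu/2}=e^{-\Theta(k/\ln k)}$. It meets at most $kD$ members. The resampling result of Section 2 applies with $x=2\pi$. So each member is resampled at most $3\pi$ times in expectation, which also bounds the running time.

*Removing the resampling.* Let $t=|T|$, and let $\mathcal K$ be the collection of members that meet $T\cup\{i\}$. There are at most $kD$ of them. Call the initial choices *good* if each member of $\mathcal K$ is chosen by between $(1-\eta)\mu$ and $2\mu$ records other than $i$. This fails with probability at most $kD(2\pi+e^{-\mu/3})\le3kD\pi$.

Define an ideal experiment, with probabilities $\Pr^*$, that applies Step 4 to $\mathcal K$ using the initial choices if they are good, and aborts otherwise. It can be coupled to agree with the algorithm on $\mathcal K$, unless it aborts or a member meeting a member of $\mathcal K$ is resampled. The probability of disagreement is at most

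$$\xi=6(kD)^2\pi .$$

Let $\mathcal V$ be a possible *coarse view*, which names only the member, if any, in which each record of $T$ is published. To produce $\mathcal V$, it suffices that these records choose the prescribed members or idle options, that the choices are good, and that the prescribed records are sampled. Hence

$$\Pr{}^*[\mathcal V]\ge(D^{-t}-\xi)\Big(\frac{m-t}{2\mu+1}\Big)^t\ge\tfrac12(8D)^{-t}.$$

Here we used $t=o(\mu)$ and $t\ln(8D)=o(k/\ln k)$. Consequently,

$$\xi/\Pr{}^*[\mathcal V]=o(1/k).\tag6$$

*The ideal risk.* Fix good choices for all records except $i$, consistent with $\mathcal V$. Suppose a member of $\mathcal K$ is chosen by $\nu$ records other than $i$, of which $t'$ are in $T$, and $\mathcal V$ requires $h$ specified ones among those $t'$ to be published. If $i$ does not choose it, the member agrees with $\mathcal V$ with probability

$$\phi(\nu)=\binom{\nu-t'}{m-h}\Big/\binom\nu m .$$

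If $i$ chooses it, the probability is $\phi(\nu+1)$. Since $\nu-m\ge\eta\mu$ and $t'=o(\mu)$,

$$\frac{\phi(\nu+1)}{\phi(\nu)}=\frac{1-t'/(\nu+1)}{1-(t'-h)/(\nu+1-m)}=1+o(1).$$

The choice of $i$ affects at most one member. So, given $\mathcal V$, each of its options has probability $(1+o(1))/D$. If it chooses a member $S$, it is published with conditional probability $(m-h)/(\nu+1-t')$. Averaging over the other choices gives

$$\Pr{}^*[i\text{ is published in }S\mid\mathcal V]\le(1+o(1))\frac{m-h}{(1-\eta)k}.$$

By (6), the same bound holds for the algorithm, up to $o(1/k)$. The rows of each member are ordered uniformly. Thus the full view tells nothing more about who is published, and the $m-h$ rows of $S$ not owned by $T$ are exchangeable. Dividing by $m-h$ proves the risk bound.

*Rate and error.* Fix a member $S$ and $i\in S$. Apply Step 4 to $S$ with the initial choices whenever $S$ is not short. By symmetry, this publishes $i$ with probability $(m/k)\Pr[S\text{ is not short}]$. The algorithm differs from this experiment with probability at most $\xi$. It therefore publishes $i$ in $S$ with probability $(1-2\eta+o(1))/D$.

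Now average over the multiset, in which $S$ has expected multiplicity $(1-\eta)Dy_S$. Every record is published with probability $(1-\eta)(1-2\eta)+o(1)\ge1-\varepsilon$. The expected total error is $((1-\eta)(1-2\eta)+o(1))\Lambda\le\Lambda$. □

## 7 Conclusion

For fixed $k$, the least information loss compatible with re-identification risk $1/k$ can be attained exactly, in any dimension, once each record is withheld with probability of order $1/\sqrt k$. Withholding a sufficiently small multiple of that fraction leaves the problem NP-hard for large $k$.

We report no experiments. The constants in Lemma 3 and Theorem 4 make those results asymptotic. For the small values of $k$ used in practice, Lemma 2 is the relevant rounding, and it permits sampling rates such as 56% for $k=3$.

Three questions remain open: i) what is the largest tractable rate for each small $k$; ii) how well can the optimum be approximated when the withheld fraction lies between the orders $1/k$ and $1/\sqrt k$; iii) can nearly optimal loss be combined with the exact bound $1/(k-t)$ that microaggregation gives against every coalition of $t<k$ internal intruders?
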